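# A Short Finite-Time Analysis of Three-Timescale Constrained Actor-Critic and Natural Actor-Critic Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained actor-critic methods learn a policy, a value function and a vector of Lagrange multipliers from one trajectory of a Markov decision process. Panda and Bhatnagar showed that, for long-run average costs and a linear critic, the plain and the natural-gradient versions reach an $\epsilon$-stationary point of the Lagrangian in $\tilde{\mathcal O}(\epsilon^{-2.5})$ samples, up to the critic's approximation error. We give a short, self-contained proof of all their convergence theorems. It rests on one lemma, which is proved by two telescoping sums and applied once to the actor and once to the critic. The argument also removes the logarithmic factors and replaces the approximation error by its square.

## 1 Introduction

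A controller often has to keep one long-run cost low while holding others, such as energy use or the frequency of unsafe events, below given limits. Constrained Markov decision processes model such tasks. When the transition law is unknown, one can move the constraints into a Lagrangian and learn from samples with three coupled recursions: a fast critic, a slower actor and a still slower multiplier.

Panda and Bhatnagar (2024), cited below as [PB], obtained finite-time bounds for two such methods, constrained actor-critic (C-AC) and constrained natural actor-critic (C-NAC). Most of their proof is spent on the dependence between samples. For each recursion they go back one mixing time, freeze the parameters one by one, and compare the trajectory with an auxiliary Markov chain.

This can be avoided. The actor and the critic each satisfy a pathwise one-step inequality for a bounded potential. One lemma shows that, on a time average, the random term in such an inequality can be replaced by its stationary mean. Table 1 compares the two proofs.

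**Table 1: Comparison of the two analyses.**

| | [PB] | This paper |
|---|---|---|
| Supporting statements | 3 propositions, 8 lemmas, 14 sublemmas | 2 propositions, 1 lemma |
| Separate Markov noise estimates | 4 | 1 |
| Results imported | policy gradient theorem, several lemmas of Wu et al. (2020) | none |
| Sample complexity | $\tilde{\mathcal O}(\epsilon^{-2.5})$ | $\mathcal O(\epsilon^{-2.5})$ |
| Residual error | $\mathcal O(\epsilon_{\rm app})$ | $\mathcal O(\epsilon_{\rm app}^2)$ |

Our contributions are the following.

*(a)* We prove Theorems 1–4 and Corollaries 1–2 of [PB], in sharper form, under their assumptions and for their whole range of step-size exponents. One argument covers both algorithms.

*(b)* We handle the Markov noise once, in Lemma 1, with no auxiliary chain and no conditioning on the distant past.

*(c)* We obtain the Lipschitz estimates for all stationary quantities, including smoothness of the Lagrangian, from one matrix identity.

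*(d)* We analyse the average cost estimate and the critic as a single recursion, using a weighted norm.

**Notation:** $\|\cdot\|$ is the Euclidean norm or its operator norm. The exception is that functions on the state space are column vectors with the maximum norm, and rows and matrices acting on them carry the induced norms. The all-ones column is $\mathbf 1$, and $\nabla$ means $\nabla_\theta$. The letter $K$ denotes a deterministic constant that may change from line to line. Neither $K$ nor the constants in $\mathcal O(\cdot)$ depend on a time index or on $\epsilon_{\rm app}$.

## 2 Related Work

Borkar (2005) introduced the constrained actor-critic method for lookup tables. Bhatnagar and Lakshmanan (2012) proved asymptotic convergence for average costs with function approximation. The natural-gradient update goes back to Kakade (2001) and Bhatnagar et al. (2009).

The closest finite-time results are those of [PB] and of Wu et al. (2020), who treat the unconstrained problem using the auxiliary chain of Zou et al. (2019). Our potentials, the objective and the squared tracking errors, are taken from these two analyses. Zeng et al. (2021) recover the unconstrained rate within a general two-timescale framework. Chen and Zhao (2023) and Panda and Bhatnagar (2025) obtain $\tilde{\mathcal O}(\epsilon^{-2})$ for other orderings of the timescales. All of these proofs work with mixing-time windows.

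We use the Poisson equation instead. This is a classical tool of stochastic approximation (Métivier and Priouret, 1984; Benveniste et al., 1990), and it appears in the asymptotic actor-critic analysis of Konda and Tsitsiklis (2003). The nearest work in technique is Karimi et al. (2019), who use it to bound the time-averaged drift of a single biased recursion with a smooth potential. Lemma 1 is a variant of their argument. Its hypothesis is an inequality rather than a recursion, so projections, moving targets, multipliers and preconditioners need no separate noise analysis. Kaledin et al. (2020) and Chandak et al. (2025) apply the Poisson equation to linear and to contractive two-timescale recursions, respectively.

The matrix inverted in Proposition 2 is due to Kemeny (1981), and the perturbation theory behind it to Schweitzer (1968). Formula (5) is the policy gradient theorem (Sutton et al., 1999; Marbach and Tsitsiklis, 2001), which we rederive from a performance difference as in Cao (2007). These tools are known. What we add is the reduction of the whole analysis to them.

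## 3 Preliminaries

### 3.1 Constrained Markov Decision Processes

The state and action spaces are finite. We write actions as $u$, keeping the letter $a$ for a step size. At time $n$ we observe
$$O_n=(s_n,u_n,s_{n+1},q(n),h_1(n),\dots,h_N(n)),$$
where $q(n)$ is the cost and $h_i(n)$ are the constraint costs. Given the past and $(s_n,u_n)$, the law of the next state and the costs depends only on $(s_n,u_n)$. All costs are bounded by a constant. A generic observation is written $O=(s,u,s',q,h_1,\dots,h_N)$.

For $\theta\in\mathbb R^d$, the policy $\pi_\theta$ has score $\Psi_\theta=\nabla\log\pi_\theta(u|s)$, state transition matrix $P_\theta$ and stationary distribution $\mu_\theta$, a row vector. We use two expectations over $O$.

- $\mathbb E_\theta[\,\cdot\,|s]$ averages over one transition from $s$ with $u\sim\pi_\theta(\cdot|s)$.
- $\mathbb E_\theta$ averages over $s\sim\mu_\theta$ as well. Under $\mathbb E_\theta$, the next state $s'$ also has law $\mu_\theta$.

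### 3.2 The Objective and Lagrange Relaxation

The problem is to minimize $\mathbb E_\theta[q]$ subject to $\mathbb E_\theta[h_i]\le\alpha_i$ for $1\le i\le N$. For multipliers $\gamma\in[0,M]^N$, the relaxed cost and the Lagrangian are
$$r_\gamma=q+\sum_{i=1}^N\gamma_i(h_i-\alpha_i),\qquad L(\theta,\gamma)=\mathbb E_\theta[r_\gamma].$$
With $\bar r(s)=\mathbb E_\theta[r_\gamma|s]$, the differential value function is
$$V=V^{\theta,\gamma}=\sum_{j\ge0}\big(P_\theta^j\bar r-L(\theta,\gamma)\mathbf 1\big).$$
The critic approximates $V(s)$ by $v^\top f_s$, where $f_s\in\mathbb R^{d_1}$ is a feature vector.

### 3.3 The C-AC and C-NAC Algorithms

The step sizes are
$$a(n)=c_a(1+n)^{-\omega},\qquad b(n)=c_b(1+n)^{-\sigma},\qquad c(n)=c_c(1+n)^{-\beta},$$
with $c_a,c_b,c_c>0$ and $0<\omega<\sigma<\beta\le1$. Let $\Gamma$ be the projection onto a compact convex set $C\subset\mathbb R^{d_1}$, and $\hat\Gamma$ the projection onto $[0,M]$. The initial parameters are fixed, with $\gamma(0)\in[0,M]^N$, and $s_0$ has any distribution.

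At time $n$, draw $u_n\sim\pi_{\theta_n}(\cdot|s_n)$ and observe $O_n$. Let $r_n$ and $\Psi_n$ be the values of $r_{\gamma(n)}$ and $\Psi_{\theta_n}$ at $O_n$. Then update
$$
\begin{aligned}
\delta_n&=r_n-L_n+v_n^\top(f_{s_{n+1}}-f_{s_n}),\\
L_{n+1}&=L_n+a(n)(r_n-L_n),\\
v_{n+1}&=\Gamma\big(v_n+a(n)\delta_nf_{s_n}\big),\\
\theta_{n+1}&=\theta_n+b(n)\delta_nH_n\Psi_n,\\
U_i(n+1)&=U_i(n)+a(n)\big(h_i(n)-U_i(n)\big),\\
\gamma_i(n+1)&=\hat\Gamma\big(\gamma_i(n)+c(n)(U_i(n)-\alpha_i)\big).
\end{aligned}\tag{1}
$$
**Algorithm 1 (C-AC)** takes $H_n=I$. **Algorithm 2 (C-NAC)** takes $H_n=G(n)^{-1}$, where $G(0)=pI$ with $p>0$ and
$$G(n+1)=(1-a(n))G(n)+a(n)\Psi_n\Psi_n^\top.\tag{2}$$

## 4 Finite-Time Convergence Results

### 4.1 Assumptions and Basic Results

Put
$$\mathbf A_\theta=\mathbb E_\theta\big[f_s(f_{s'}-f_s)^\top\big],\qquad \mathbf b_{\theta,\gamma}=\mathbb E_\theta\big[(r_\gamma-L(\theta,\gamma))f_s\big].$$
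The following conditions hold uniformly over $\theta\in\mathbb R^d$, $\gamma\in[0,M]^N$, states and feasible actions.

**Assumption 1.** $\|f_s\|\le1$.

**Assumption 2.** For some $\lambda>0$, $x^\top\mathbf A_\theta x\le-\lambda\|x\|^2$ for all $x$. The point $v^*(\theta,\gamma)=-\mathbf A_\theta^{-1}\mathbf b_{\theta,\gamma}$ lies in $C$.

Decreasing $\lambda$ if necessary, we take $\lambda\le1$.

**Assumption 3.** $\mathbb E_\theta\big[(f_s^\top v^*(\theta,\gamma)-V^{\theta,\gamma}(s))^2\big]\le\epsilon_{\rm app}^2$.

**Assumption 4.** For some $K_0>0$ and $\rho\in(0,1)$, the total variation distance between $P_\theta^j(s,\cdot)$ and $\mu_\theta$ is at most $K_0\rho^j$ for all $j\ge0$.

**Assumption 5.** $\|\Psi_\theta\|\le D$, and $\Psi_\theta$ is Lipschitz in $\theta$.

**Assumption 6 (C-NAC only).** For some $\kappa_0>0$, almost surely $G(n)\succeq\kappa_0I$ for all $n$.

**Remark 1.** Assumptions 1–5 are those of [PB], in the form used in their proofs. The condition $v^*\in C$ appears in their Appendix B.3. In place of Assumption 6 they require $\Psi_n\Psi_n^\top\succeq\check KI$ with $\check K>0$, and take $a(n)\le1$. Induction in (2) then gives Assumption 6 with $\kappa_0=\min(p,\check K)$.

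**Proposition 1.** *Almost surely, $L_n$, $v_n$ and $\delta_n$ are bounded by $K$, and $\kappa I\preceq H_n\preceq KI$ for a constant $\kappa>0$. Moreover,*
$$
\begin{gathered}
\|\theta_{n+1}-\theta_n\|\le Kb(n),\qquad \|\gamma(n+1)-\gamma(n)\|\le Kc(n),\\
|L_{n+1}-L_n|+\|v_{n+1}-v_n\|+\|H_{n+1}-H_n\|\le Ka(n).
\end{gathered}\tag{3}
$$

*Proof.* The projections bound $v_n$ and $\gamma(n)$, and hence $r_n$. For all but finitely many $n$ we have $a(n)\le1$, and then $L_{n+1}$, $U_i(n+1)$ and $G(n+1)$ are convex combinations of their previous values and bounded quantities. So these sequences are bounded, and so is $\delta_n$. With Assumption 6 this gives the bounds on $H_n$.

Now (3) follows from (1), the nonexpansiveness of projections and, for C-NAC, the identity $H_{n+1}-H_n=H_{n+1}(G(n)-G(n+1))H_n$. If $v_0\notin C$, the first step only affects $K$. ∎

Thus $z_n=(\theta_n,\gamma(n),L_n,v_n,H_n)$ stays in a fixed set $\mathcal Z$, the product of $\mathbb R^d$, $[0,M]^N$ and three balls. We write its points as $z=(\theta,\gamma,\ell,v,H)$.

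Call a function of $z$, or of $(z,O)$, **regular** if it is bounded and Lipschitz in $z\in\mathcal Z$, uniformly in $O$. Sums and products of regular functions are regular. The inverse of a regular matrix is regular whenever it is bounded, because $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$.

**Proposition 2.** *Let $R_\theta=\sum_{j\ge0}(P_\theta^j-\mathbf 1\mu_\theta)$.*

*(i) If $F(z,O)$ is regular, so are $\mathbb E_\theta[F|s]$ and $\mathbb E_\theta[F]$. The matrix $R_\theta$ is regular, and*
$$(I-P_\theta)R_\theta=I-\mathbf 1\mu_\theta.\tag{4}$$

*(ii) The functions $L$, $V$, $v^*$ and $\nabla L$ are regular, and*
$$\nabla L(\theta,\gamma)=\mathbb E_\theta\big[(r_\gamma-L(\theta,\gamma)+V(s')-V(s))\Psi_\theta\big].\tag{5}$$

*Proof.* (i) Since $\|\nabla\pi_\theta\|=\pi_\theta\|\Psi_\theta\|\le D$, the policy is regular. Hence so are $P_\theta$ and $\mathbb E_\theta[F|s]=\sum_u\pi_\theta(u|s)\,\mathbb E[F|s,u]$.

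Drop the subscript $\theta$. Assumption 4 bounds $R$. The series for $(I-P)R$ telescopes to (4), and $\mu R=0$ term by term. Fix a probability row vector $\nu$ that does not depend on $\theta$. The matrix $B=I-P+\mathbf 1\nu$ is regular and satisfies $B\mathbf 1=\mathbf 1$, so (4) gives
$$B\big(R+\mathbf 1(\mu-\nu R)\big)=(I-\mathbf 1\mu+\mathbf 1\nu R)+\mathbf 1(\mu-\nu R)=I.$$
Thus $B^{-1}=R+\mathbf 1(\mu-\nu R)$ is bounded, and therefore regular. It follows that $\mu=\nu B^{-1}$ and $R=(I-\mathbf 1\mu)B^{-1}$ are regular. So is $\mathbb E_\theta[F]=\sum_s\mu(s)\mathbb E_\theta[F|s]$.

(ii) By (i), the functions $L$, $V=R_\theta\bar r$, $\mathbf A_\theta$ and $\mathbf b_{\theta,\gamma}$ are regular. Assumption 2 gives $\|\mathbf A_\theta^{-1}\|\le1/\lambda$, so $v^*$ is regular.

Fix $(\theta,\gamma)$ and let $Y=r_\gamma-L(\theta,\gamma)+V(s')-V(s)$. Applying (4) to $\bar r$ shows that $\mathbb E_\theta[Y|s]=0$ for every $s$. For any $\theta'$, the states $s$ and $s'$ have the same law under $\mathbb E_{\theta'}$. Hence
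$$L(\theta',\gamma)-L(\theta,\gamma)=\mathbb E_{\theta'}[Y]=\sum_{s,u}\mu_{\theta'}(s)\big(\pi_{\theta'}(u|s)-\pi_\theta(u|s)\big)\mathbb E[Y|s,u].$$
Since $\mu$ is continuous and $\nabla\pi_\theta=\pi_\theta\Psi_\theta$, the right side is $\langle\mathbb E_\theta[Y\Psi_\theta],\theta'-\theta\rangle+o(\|\theta'-\theta\|)$. This proves (5), and (i) shows that $\nabla L$ is regular. ∎

### 4.2 Finite-Time Convergence Results for Algorithms 1 and 2

From now on, Assumptions 1–6 are in force, and $t\ge1$ and $0\le\tau\le(t+1)/2$ are integers. For a random sequence $X_n$, write
$$\operatorname{Avg}X_n=\frac1{1+t-\tau}\sum_{n=\tau}^t\mathbb E[X_n].$$
The window has at least $t/2$ terms, so for each fixed $x\in[0,1)$,
$$\operatorname{Avg}\,(1+n)^{-x}\le Kt^{-x}.\tag{6}$$
The three quantities to be bounded are
$$g_n=\nabla L(\theta_n,\gamma(n)),\qquad y_n=L_n-L(\theta_n,\gamma(n)),\qquad m_n=v_n-v^*(\theta_n,\gamma(n)).$$

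#### 4.2.1 Convergence of the actor recursion

**Theorem 1.** *Let $\chi=\sigma$ for C-AC and $\chi=\omega$ for C-NAC. Then*
$$\operatorname{Avg}\|g_n\|^2=\mathcal O\Big(\epsilon_{\rm app}^2+t^{\sigma-\beta}+t^{-\chi}+\operatorname{Avg}\big(y_n^2+\|m_n\|^2\big)\Big).$$

#### 4.2.2 Convergence of the critic recursion

**Theorem 2.** *For both algorithms,*
$$\operatorname{Avg}\big(y_n^2+\|m_n\|^2\big)=\mathcal O\big(t^{\omega-1}+t^{-\omega}+t^{-2(\sigma-\omega)}\big).$$

#### 4.2.3 Convergence rate and sample complexity

**Corollary 1.** *For both algorithms,*
$$\min_{0\le n\le t}\mathbb E\|\nabla L(\theta_n,\gamma(n))\|^2=\mathcal O\big(\epsilon_{\rm app}^2+t^{\sigma-\beta}+t^{-\omega}+t^{-2(\sigma-\omega)}\big).$$
*With $(\omega,\sigma,\beta)=(0.4,0.6,1)$, the left side is at most $\epsilon+\mathcal O(\epsilon_{\rm app}^2)$ after $\mathcal O(\epsilon^{-2.5})$ samples.*

**Remark 2.** Theorem 1 implies Theorems 1 and 3 of [PB], Theorem 2 implies their Theorems 2 and 4, and Corollary 1 implies their two corollaries. To see this, take $\tau$ to be their mixing time $\tau_t=\mathcal O(\log t)$, which is at most $(t+1)/2$ for large $t$. A minimum over $0\le n\le t$ is at most the average over the window. Finally, $\epsilon_{\rm app}^2$ may be replaced by $\epsilon_{\rm app}$. This is clear if $\epsilon_{\rm app}\le1$, and otherwise follows from the boundedness of $\nabla L$.

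### 4.3 Outline of the Proofs of Theorems 1 and 2

Both theorems follow from the next lemma.

**Lemma 1.** *Let $W:\mathcal Z\to\mathbb R$ be bounded, let $F(z,O)$ be real-valued and regular, and put $\bar F(z)=\mathbb E_\theta[F(z,O)]$. Let $\eta(n)>0$ be a deterministic nonincreasing sequence, let $\xi_n$ be integrable random variables, and let $\chi\in(0,1)$. Suppose that, almost surely for every $n$:*

1. *$W(z_{n+1})\le W(z_n)-\eta(n)\big(F(z_n,O_n)-\xi_n\big)$.*
2. *The parameter $\theta_n$, and each component of $z_n$ on which $F$ depends, changes by at most $K(1+n)^{-\chi}$ at step $n$.*

*Then*
$$\operatorname{Avg}\bar F(z_n)\le\operatorname{Avg}\xi_n+\frac K{t\,\eta(t)}+Kt^{-\chi}.$$

For the actor we take $W=-L$, and condition 1 comes from Taylor's inequality. For the critic, $W$ is a weighted squared error, and condition 1 comes from expanding a square. In each case it remains to bound $\bar F$ from below, which involves only the stationary distribution. The appendix gives the complete proofs.

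**Remark 3.** The proofs use $H_n$ and $\gamma(n)$ only through Proposition 1 and the fact that they are determined before $u_n$ is drawn. This is useful for C-NAC, where Assumption 6 is restrictive. Indeed, the condition of [PB] in Remark 1 forces $d=1$, because $\Psi_n\Psi_n^\top$ has rank at most one. If $c_a\le1$, the regularized choice $H_n=(G(n)+\kappa_0I)^{-1}$ with any $\kappa_0>0$ satisfies Proposition 1 without Assumption 6. The C-NAC bounds therefore hold for it in every dimension.

**Remark 4.** We have kept the sign of the actor step in [PB], which ascends $L$. For a descent step, the same proof applies with $W=L$. As in [PB], the conclusion is stationarity in $\theta$, and it does not bound the constraint violation.

## 5 Conclusions

The finite-time bounds for C-AC and C-NAC follow from two one-step inequalities and one averaging lemma. The multiplier and the Fisher matrix estimate need no convergence analysis of their own, since it suffices that they stay bounded and move slowly. The resulting sample complexity is $\mathcal O(\epsilon^{-2.5})$, with residual error $\mathcal O(\epsilon_{\rm app}^2)$.

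## References

- Benveniste, A., Métivier, M., and Priouret, P. (1990). *Adaptive Algorithms and Stochastic Approximations.* Springer.
- Bhatnagar, S., and Lakshmanan, K. (2012). An online actor-critic algorithm with function approximation for constrained Markov decision processes. *J. Optim. Theory Appl.* 153.
- Bhatnagar, S., Sutton, R. S., Ghavamzadeh, M., and Lee, M. (2009). Natural actor-critic algorithms. *Automatica* 45.
- Borkar, V. S. (2005). An actor-critic algorithm for constrained Markov decision processes. *Systems & Control Letters* 54.
- Cao, X.-R. (2007). *Stochastic Learning and Optimization: A Sensitivity-Based Approach.* Springer.
- Chandak, S., Haque, S. U., and Bambos, N. (2025). Finite-time bounds for two-time-scale stochastic approximation with arbitrary norm contractions and Markovian noise. arXiv:2503.18391.
- Chen, X., and Zhao, L. (2023). Finite-time analysis of single-timescale actor-critic. *NeurIPS.* arXiv:2210.09921.
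- Kakade, S. (2001). A natural policy gradient. *NeurIPS.*
- Kaledin, M., Moulines, E., Naumov, A., Tadic, V., and Wai, H.-T. (2020). Finite time analysis of linear two-timescale stochastic approximation with Markovian noise. *COLT.* arXiv:2002.01268.
- Karimi, B., Miasojedow, B., Moulines, E., and Wai, H.-T. (2019). Non-asymptotic analysis of biased stochastic approximation scheme. *COLT.* arXiv:1902.00629.
- Kemeny, J. G. (1981). Generalization of a fundamental matrix. *Linear Algebra Appl.* 38.
- Konda, V. R., and Tsitsiklis, J. N. (2003). On actor-critic algorithms. *SIAM J. Control Optim.* 42.
- Marbach, P., and Tsitsiklis, J. N. (2001). Simulation-based optimization of Markov reward processes. *IEEE Trans. Automat. Control* 46.
- Métivier, M., and Priouret, P. (1984). Applications of a Kushner and Clark lemma to general classes of stochastic algorithms. *IEEE Trans. Inform. Theory* 30.
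- [PB] Panda, P., and Bhatnagar, S. (2024). Finite-time analysis of three-timescale constrained actor-critic and constrained natural actor-critic algorithms. *UAI.* arXiv:2310.16363.
- Panda, P., and Bhatnagar, S. (2025). Improving sample complexity of critic-actor algorithms. arXiv:2510.04189.
- Schweitzer, P. J. (1968). Perturbation theory and finite Markov chains. *J. Appl. Probab.* 5.
- Sutton, R. S., McAllester, D., Singh, S., and Mansour, Y. (1999). Policy gradient methods for reinforcement learning with function approximation. *NeurIPS.*
- Wu, Y., Zhang, W., Xu, P., and Gu, Q. (2020). A finite-time analysis of two time-scale actor-critic methods. *NeurIPS.*
- Zeng, S., Doan, T. T., and Romberg, J. (2021). A two-time-scale stochastic optimization framework with applications in control and reinforcement learning. arXiv:2109.14756.
- Zou, S., Xu, T., and Liang, Y. (2019). Finite-sample analysis for SARSA with linear function approximation. *NeurIPS.*

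# Appendix

## A Proof of Lemma 1

**The potential telescopes.** Add a constant to $W$ so that $0\le W\le K$, and write $W_n=W(z_n)$. By condition 1 and summation by parts,
$$
\begin{aligned}
\sum_{n=\tau}^t\big(F(z_n,O_n)-\xi_n\big)&\le\sum_{n=\tau}^t\frac{W_n-W_{n+1}}{\eta(n)}\\
&\le\frac{W_\tau}{\eta(\tau)}+\sum_{n=\tau+1}^tW_n\Big(\frac1{\eta(n)}-\frac1{\eta(n-1)}\Big)\le\frac K{\eta(t)}.
\end{aligned}\tag{7}
$$

**The noise telescopes.** Let $\varphi_z(s)=\mathbb E_\theta[F(z,O)|s]$ and $w_z=R_\theta\varphi_z$. By Proposition 2(i), $w_z$ is regular and solves the Poisson equation
$$\bar F(z)\mathbf 1-\varphi_z=P_\theta w_z-w_z.$$
The history up to $s_n$ determines $z_n$. Given this history, $F(z_n,O_n)$ has mean $\varphi_{z_n}(s_n)$, and $w_{z_n}(s_{n+1})$ has mean $(P_{\theta_n}w_{z_n})(s_n)$. Therefore
$$
\begin{aligned}
\mathbb E\big[\bar F(z_n)-F(z_n,O_n)\big]&=\mathbb E\big[w_{z_n}(s_{n+1})-w_{z_n}(s_n)\big]\\
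&\le\mathbb E\big[w_{z_{n+1}}(s_{n+1})-w_{z_n}(s_n)\big]+K(1+n)^{-\chi}.
\end{aligned}
$$
The inequality holds because $w_z$ is Lipschitz and depends only on the components of $z$ named in condition 2.

The last expectation telescopes in $n$, and $w$ is bounded. By (6),
$$\operatorname{Avg}\big(\bar F(z_n)-F(z_n,O_n)\big)\le K/t+Kt^{-\chi}\le Kt^{-\chi}.$$
Adding the expectation of (7), divided by $1+t-\tau\ge t/2$, proves the lemma. ∎

## B Proof of Theorems

We use throughout that $c(n)\le Kb(n)$ and $b(n)\le Ka(n)$.

### B.1 Proof of Theorem 1

Define the temporal difference at the critic's target, and the function $F$, by
$$\delta^*=r_\gamma-L(\theta,\gamma)+v^*(\theta,\gamma)^\top(f_{s'}-f_s),\qquad F(z,O)=\delta^*\,\langle\nabla L(\theta,\gamma),H\Psi_\theta\rangle.$$
By Proposition 2, $F$ is regular. It depends on $z$ only through $(\theta,\gamma,H)$, and $H_n$ is constant for C-AC. So (3) gives condition 2 of Lemma 1, with $\chi$ as in the theorem.

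**One step.** The function $L$ is Lipschitz in $\gamma$ and has a Lipschitz gradient in $\theta$. By (1) and (3),
$$L(\theta_{n+1},\gamma(n+1))\ge L(\theta_n,\gamma(n))+b(n)\delta_n\langle g_n,H_n\Psi_n\rangle-Kb(n)^2-Kc(n).$$
Also $|\delta_n-\delta^*(z_n,O_n)|\le|y_n|+2\|m_n\|$. Hence condition 1 holds with $W=-L$, $\eta=b$ and
$$\xi_n=K\Big(\|g_n\|\big(|y_n|+\|m_n\|\big)+b(n)+\frac{c(n)}{b(n)}\Big).$$

**Stationary mean.** Put $\Delta(s)=f_s^\top v^*-V(s)$. By (5) and Assumptions 3 and 5,
$$\big\|\mathbb E_\theta[\delta^*\Psi_\theta]-\nabla L\big\|=\big\|\mathbb E_\theta[(\Delta(s')-\Delta(s))\Psi_\theta]\big\|\le2D\epsilon_{\rm app}.$$
Since $\kappa I\preceq H_n\preceq KI$, it follows that $\bar F(z_n)\ge\kappa\|g_n\|^2-K\epsilon_{\rm app}\|g_n\|$.

**Conclusion.** Apply Lemma 1, and use (6) with $x=\sigma$ and $x=\beta-\sigma$:
$$\kappa\operatorname{Avg}\|g_n\|^2\le K\operatorname{Avg}\Big(\|g_n\|\big(\epsilon_{\rm app}+|y_n|+\|m_n\|\big)\Big)+K\big(t^{-\sigma}+t^{\sigma-\beta}+t^{\sigma-1}+t^{-\chi}\big).$$
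By Young's inequality, the first term on the right is at most
$$\tfrac\kappa2\operatorname{Avg}\|g_n\|^2+K\epsilon_{\rm app}^2+K\operatorname{Avg}\big(y_n^2+\|m_n\|^2\big).$$
Since $t^{-\sigma}\le t^{-\chi}$ and $t^{\sigma-1}\le t^{\sigma-\beta}$, the theorem follows. ∎

### B.2 Proof of Theorem 2

For $z\in\mathcal Z$, put $y=\ell-L(\theta,\gamma)$, $m=v-v^*(\theta,\gamma)$ and $\delta=r_\gamma-\ell+v^\top(f_{s'}-f_s)$. Stack the two errors and the two update directions:
$$e(z)=\big(y,\sqrt\lambda\,m\big),\qquad \Phi(z,O)=\big(r_\gamma-\ell,\sqrt\lambda\,\delta f_s\big).$$
Let $W=\|e\|^2$ and $F=-2\langle e,\Phi\rangle$. These are regular by Proposition 2, and (3) gives condition 2 of Lemma 1 with $\chi=\omega$. Write $e_n=e(z_n)$.

**One step.** Let $\zeta_n$ be the change in the target $(L(\theta,\gamma),\sqrt\lambda\,v^*(\theta,\gamma))$ from time $n$ to time $n+1$. By Proposition 2 and (3), $\|\zeta_n\|\le Kb(n)$. The new value of $v^*$ lies in $C$, so applying $\Gamma$ does not increase the distance to it. Hence
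$$
\begin{aligned}
\|e_{n+1}\|^2&\le\|e_n+a(n)\Phi(z_n,O_n)-\zeta_n\|^2\\
&\le\|e_n\|^2-a(n)F(z_n,O_n)+Kb(n)\|e_n\|+Ka(n)^2.
\end{aligned}
$$
This is condition 1, with $\eta=a$ and $\xi_n=K\big(\tfrac{b(n)}{a(n)}\|e_n\|+a(n)\big)$.

**Stationary mean.** We have $\mathbb E_\theta[r_\gamma-\ell]=-y$. Since $\mathbf A_\theta v^*+\mathbf b_{\theta,\gamma}=0$, we also have $\mathbb E_\theta[\delta f_s]=\mathbf A_\theta m-y\,\mathbb E_\theta[f_s]$. By Assumptions 1 and 2, and because $\lambda\le1$,
$$\bar F(z)\ge2y^2+2\lambda^2\|m\|^2-2\lambda|y|\,\|m\|\ge y^2+\lambda^2\|m\|^2\ge\lambda\|e\|^2.$$

**Conclusion.** Lemma 1 and (6) give
$$\lambda\operatorname{Avg}\|e_n\|^2\le K\operatorname{Avg}\Big(\frac{b(n)}{a(n)}\|e_n\|\Big)+K\big(t^{\omega-1}+t^{-\omega}\big).$$
By Young's inequality, the first term on the right is at most
$$\tfrac\lambda2\operatorname{Avg}\|e_n\|^2+K\operatorname{Avg}\,(1+n)^{-2(\sigma-\omega)}.$$
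Using (6) with $x=\min\{\omega,2(\sigma-\omega)\}<1$, the last average is at most $K(t^{-\omega}+t^{-2(\sigma-\omega)})$. Since $y_n^2+\|m_n\|^2\le\|e_n\|^2/\lambda$, the theorem follows. ∎

### B.3 Proof of Corollary 1

Take $\tau=0$, bound the minimum by the average, and substitute Theorem 2 into Theorem 1. The inequalities $t^{-\chi}\le t^{-\omega}$ and $t^{\omega-1}\le t^{\sigma-\beta}$ give the stated bound. For $(\omega,\sigma,\beta)=(0.4,0.6,1)$, each remaining power of $t$ equals $t^{-0.4}$. Each iteration uses one sample, so $\mathcal O(\epsilon^{-2.5})$ samples suffice. ∎
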